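# SHARP LIMITS ON THE CONVERGENCE OF NON-LOGARITHMIC BARRIERS FOR MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast, in terms of the penalty parameter $r$, the interior penalty method for minimax problems over polytopes can converge. The two players may use any $C^2$ barriers with positive definite Hessians.

If neither barrier has logarithmic growth, there is a bi-affine problem whose approximate saddle points approach no point at a rate $O(r^\theta)$ with $\theta>1/4$. The bound is $1/2$ if exactly one barrier has logarithmic growth, and $1$ if both do. All three bounds are attained.

When one decreasing function is applied to every constraint, a rate with $\theta>3-2\sqrt2$ on all matrix games forces that function to be asymptotically logarithmic. This constant is also sharp.

For Sasai's penalty function, with quadratic objective and affine constraints, the worst rate is $r^{1/6}$, and the trajectory is a power series in $r^{1/12}$ for small $r$.

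## INTRODUCTION

H. Sasai [1], [2] approximated a constrained convex-concave minimax problem by giving each player an inverse barrier with a small weight $r$. He proved that the approximate saddle points have a subsequence converging to a solution, and that they converge when the solution is unique. He gave no rate.

We ask what rate can be guaranteed without uniqueness, and how far a different barrier can improve it.

For minimization with the inverse barrier, A. V. Fiacco and G. P. McCormick [3] obtained expansions in $\sqrt r$ under nondegeneracy assumptions. For the logarithmic barrier, J. Stoer and M. Wechs [4] proved that the path of a monotone linear complementarity problem is analytic in $r$ under strict complementarity, and in $\sqrt r$ otherwise. Fractional powers on semidefinite central paths are studied in [5], [6]. Convergence for general barriers is treated in [7] for convex programs and in [8] for variational inequalities. We know of no earlier lower bound on the rate that covers all non-logarithmic barriers.

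In linear programming the barrier $t^{-p}$ gives the exponent $1/(p+1)$, which comes arbitrarily close to the exponent $1$ of the logarithm. We show that in minimax problems the logarithm is isolated. No pair of non-logarithmic barriers guarantees an exponent above $1/4$ (Theorem 1). For barriers of the usual additive form the threshold is $3-2\sqrt2\approx0.1716$ (Theorem 2).

Both thresholds are attained, the first by a non-additive barrier with the same growth as Sasai's (Theorem 3). His own function has the exponent $1/6$, and for it we prove a counterpart of the Stoer–Wechs theorem (Theorem 4).

In our examples one player chooses among optimal strategies by responding to the small mistakes which the barrier imposes on the other. This mechanism is familiar from perturbed games and games with control costs [9].

## STATEMENT OF PROBLEM

Let $x$ and $u$ range over Euclidean spaces of positive dimension. Given vector functions $g,\tilde g$ of $x$ and $h,\tilde h$ of $u$, put

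$$X_1=\{g\ge0\},\quad X_1^0=\{g>0\},\quad X_2=\{\tilde g=0\},$$

$$U_1=\{h\ge0\},\quad U_1^0=\{h>0\},\quad U_2=\{\tilde h=0\}.$$

**Original Problem (O).** Determine a saddle point of $f(x,u)$, where $x\in X_1\cap X_2$ minimizes and $u\in U_1\cap U_2$ maximizes.

A *barrier* on $X_1$ is a $C^2$ function $B$ on $X_1^0$ which has a positive definite Hessian and tends to $+\infty$ at the boundary. It is *logarithmic* if

$$B(x)\asymp\log\frac1{\operatorname{dist}(x,\partial X_1)}$$

near the boundary. Here $\asymp$ means that the ratio lies between two positive constants. Let $B$ and $C$ be barriers on $X_1$ and $U_1$.

**Approximation Problem (A).** For $r>0$, determine the saddle point $z(r)=(x(r),u(r))\in X_1^0\times U_1^0$ of

$$P(x,u,r)=f(x,u)+rB(x)-rC(u)+\frac{|\tilde g(x)|^2-|\tilde h(u)|^2}{r}.$$

We say that the problem *has order* $\theta>0$ if $z(r)=\hat z+O(r^\theta)$ as $r\to0$, for some point $\hat z$. Order along a sequence $r_n\to0$ is defined in the same way.

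The *additive barriers with kernel* $\varphi$ are $B=\sum\varphi(g_i)$ and $C=\sum\varphi(h_i)$, where

$$\varphi\in C^2(0,\infty),\qquad\varphi'<0,\qquad\varphi''>0,\qquad\varphi(0+)=\infty.$$

The kernel $1/t$ gives the function of [1].

The function $f$ is *bi-affine* if it is affine in each of $x$ and $u$. A *matrix game* is a bi-affine problem without equalities whose constraints are $x_1,\dots,x_d\ge0$ and $x_0:=1-x_1-\dots-x_d\ge0$, and likewise for $u$.

## THEOREMS

Three conditions are in force throughout.

(c₁): $f$ is a convex-concave polynomial of degree at most two.

(c₂): $g,h,\tilde g,\tilde h$ are affine, and no component of $g$ or $h$ is constant.

(c₃): $X_1$ and $U_1$ are bounded, and $X_1^0\cap X_2$ and $U_1^0\cap U_2$ are nonempty.

*Remark.* Prob. (A) has a solution because its domain is bounded and the barriers blow up at the boundary [10, Section 37]. The Jacobian of $(\nabla_xP,-\nabla_uP)$ has a positive definite symmetric part. Hence $z(r)$ is unique and continuous in $r$.

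**THEOREM 1.** *Suppose that there are no equality constraints, and let $B$ and $C$ be any barriers. Put $\theta_0=1/4$ if neither is logarithmic, $\theta_0=1/2$ if exactly one is, and $\theta_0=1$ if both are. Let $r_n\downarrow0$ with $r_n/r_{n+1}$ bounded. Then there is a bi-affine $f$ for which the problem has no order $\theta>\theta_0$ along $r_n$.*

We prepare two lemmas. Call an affine function $\ell$ a *height* on $X_1$ if $\ell(X_1)=[0,1]$. For real $S$, let $x_\ell(S)$ minimize $S\ell+B$, let $V(S)$ be the minimum value, and put $\gamma(S)=\ell(x_\ell(S))$. The implicit function theorem gives

$$V'=\gamma,\qquad\gamma'=-\nabla\ell^{T}(\nabla^2B)^{-1}\nabla\ell<0.$$

For every interior $x$ we have $S\gamma(S)+\min B\le S\ell(x)+B(x)$, so $\gamma(S)\to0$ as $S\to\infty$. Thus $x_\ell(S)$ approaches the boundary, and $V(S)\ge B(x_\ell(S))\to\infty$. In other words,

$$\int_0^\infty\gamma(S)\,dS=\infty.\tag{1}$$

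Call $\ell$ *regular* if $\gamma(S)\asymp1/S$ as $S\to\infty$. For a height $k$ on $U_1$, the function corresponding to $\gamma$ is denoted by $\delta$.

**LEMMA 1.** *If every height on $X_1$ is regular, then $B$ is logarithmic.*

PROOF. A regular height has $V(S)\asymp\log S$. We use only finitely many heights, so the constants below are uniform. Let $D=\operatorname{dist}(x,\partial X_1)$ be small.

The height $\ell$ vanishing on a nearest facet satisfies $\ell(x)=O(D)$. Hence

$$B(x)\ge V(1/D)-\ell(x)/D\ge c_1\log(1/D)-O(1).$$

For each vertex $v$, choose a height $\ell_v$ whose only zero in $X_1$ is $v$. Since $X_1$ is a polytope, $|x'-v|=O(\ell_v(x'))$ for $x'\in X_1$. So the points $p_v=x_{\ell_v}(S)$ satisfy $|p_v-v|\le c_2/S$ and $B(p_v)\le c_3\log S$ for large $S$.

Take $S=c_2/D$. For each unit vector $\omega$, some vertex has $\omega\cdot v\ge\omega\cdot x+D$, and then $\omega\cdot p_v\ge\omega\cdot x$. Therefore $x$ lies in the convex hull of the $p_v$, and $B(x)\le c_3\log(c_2/D)$. ∎

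**LEMMA 2.** *Let $\ell,k$ be heights, and put $\Gamma(S)=S\gamma(S)$. Suppose that the problem $f=\ell(x)(2-k(u))$, without equalities, has order $\theta$ along a sequence as in Theorem 1. Then $\gamma(S)=O(S^{-\theta})$, and one of the following holds as $S\to\infty$.*

(a) *$\ell$ is regular.*

(b) *$\Gamma(S)\to\infty$, and $\delta(\Lambda\Gamma(S))=O(S^{-\theta})$ for some $\Lambda>0$.*

*If the order $\theta$ holds as $r\to0$ continuously, then in case* (a) *we have $\Gamma(S)=c+O(S^{-\theta})$ with $c>0$.*

PROOF. Put $\xi_n=\ell(x(r_n))$, $\kappa_n=k(u(r_n))$ and $S_n=(2-\kappa_n)/r_n$. The saddle point conditions give $\xi_n=\gamma(S_n)$ and $\kappa_n=\delta(\xi_n/r_n)$. Hence

$$\Gamma(S_n)=(2-\kappa_n)\,\delta^{-1}(\kappa_n).\tag{2}$$

Since $r_n/r_{n+1}$ is bounded, there is $\Lambda$ such that each large $S$ admits indices $m,n$ with $S/\Lambda\le S_m\le S\le S_n\le\Lambda S$. As $\gamma$ decreases,

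$$\Gamma(S_n)/\Lambda\le\Gamma(S)\le\Lambda\Gamma(S_m).\tag{3}$$

We have $\xi_n\to0$, so $\xi_n=O(r_n^\theta)$ and $\gamma(S)\le\xi_m=O(S^{-\theta})$. Also $\kappa_n=\hat\kappa+O(r_n^\theta)$ with $0\le\hat\kappa\le\delta(0)$.

Suppose that $\hat\kappa>0$. Then $\delta^{-1}$ is $C^1$ near $\hat\kappa$, and (2) gives $\Gamma(S_n)=c+O(S_n^{-\theta})$ with $c\ge0$. If $c=0$, then (3) gives $\gamma(S)=O(S^{-1-\theta})$, contrary to (1). So $c>0$, and (a) follows from (3). When $r$ varies continuously, $(2-k(u(r)))/r$ takes every large value, which proves the last assertion.

Suppose that $\hat\kappa=0$. Then $\Gamma\to\infty$ by (2) and (3), and

$$\delta(\Lambda\Gamma(S))\le\delta(\Gamma(S_n))\le\kappa_n=O(S^{-\theta}).\qquad∎$$

PROOF OF THEOREM 1. Choose heights $\ell$ and $k$. By Lemma 1, each can be taken irregular if the corresponding barrier is not logarithmic. Suppose that both

$$f_1=\ell(x)(2-k(u))\quad\text{and}\quad f_2=-k(u)(2-\ell(x))$$

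have order $\theta$ along $r_n$. It suffices to show that $\theta\le\theta_0$.

Lemma 2 applies to $f_1$ and, with the players interchanged, to $f_2$. In either of its cases $S\gamma(S)$ and $S\delta(S)$ stay away from zero. So the numbers

$$a=\limsup_{S\to\infty}\frac{\log(1/\gamma(S))}{\log S},\qquad b=\limsup_{S\to\infty}\frac{\log(1/\delta(S))}{\log S}$$

satisfy $\theta\le a\le1$ and $\theta\le b\le1$. In particular $\theta\le1$.

Let $\ell$ be irregular, so that case (b) holds. For $\sigma>0$ and large $T$ we have $\delta(T)\ge T^{-b-\sigma}$. Taking $T=\Lambda\Gamma(S)$ gives

$$(b+\sigma)\log\Gamma(S)\ge\theta\log S-O(1).$$

Divide by $\log S$, take the lower limit, and let $\sigma\to0$. We obtain

$$\theta\le b(1-a)\le1-\theta,$$

so $\theta\le1/2$. Likewise, if $k$ is irregular, then $\theta\le a(1-b)$ and $\theta\le1/2$. If both are irregular, then

$$\theta^2\le a(1-a)\,b(1-b)\le1/16.\qquad∎$$

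For additive barriers the threshold is lower. It is detected by two fixed matrix games, of sizes $2\times2$ and $3\times2$:

$$G_1:\ f=x_1(2-u_1),\qquad G_2:\ f=x_1(2+u_1)+x_2(2-u_1).$$

Write $\psi=-\varphi'$ and $\chi=\psi^{-1}$. The function $\chi(S)$ is defined for large $S$ and decreases to zero.

**LEMMA 3.** *Suppose that $t\psi(t)\to\infty$ as $t\to0$, and put*

$$a=\limsup_{S\to\infty}\frac{\log(1/\chi(S))}{\log S}\in[0,1].$$

*If $G_2$ has order $\theta$ for the kernel $\varphi$, then*

$$\theta\le\frac{a(1-a)}{1+a}\le3-2\sqrt2.$$

PROOF. Put $R=1/r$, $u=u_1(r)$ and $S=2R+\psi(x_0)$. Stationarity in $x$ reads $\psi(x_1)=S+Ru$ and $\psi(x_2)=S-Ru$. So $x_1,x_2\to0$ and $S=2R+O(1)$. For small $r$ we have $S/3\le R\le S/2$, and by continuity $S$ takes every large value. Stationarity in $u$ reads

$$\psi(u)-\psi(1-u)=R\,[\chi(S-Ru)-\chi(S+Ru)].\tag{4}$$

The right side is positive, so $u<1/2$.

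We first show that the limit $\hat u$ is zero. Otherwise the left side of (4) is bounded. With $\varepsilon=\hat u/4$, we get

$$\chi((1-\varepsilon)S)-\chi((1+\varepsilon)S)=O(1/S)$$

for all large $S$. Summing along a geometric sequence with ratio $(1+\varepsilon)/(1-\varepsilon)$ gives $\chi(S)=O(1/S)$. This contradicts $t\psi(t)\to\infty$.

Hence $u\le cS^{-\theta}$. Let $T$ be large, and now put $\varepsilon=cT^{-\theta}$. For every $S\in[T,2T]$, equation (4) gives

$$\psi(\varepsilon)-\psi(1/2)\le T\,[\chi(S-\varepsilon T)-\chi(S+\varepsilon T)].$$

Averaging over this interval, we obtain

$$\psi(\varepsilon)-\psi(1/2)\le\int_{T-\varepsilon T}^{T+\varepsilon T}\chi(S)\,dS\le2\varepsilon T\chi(T/2).$$

Since $\psi(\varepsilon)\to\infty$, it follows that $\psi(\varepsilon)\le4\varepsilon T\chi(T/2)$ for large $T$. Thus, for $\sigma>0$ and large $T$,

$$\varepsilon=\chi(\psi(\varepsilon))\ge\psi(\varepsilon)^{-a-\sigma}\ge\big(4\varepsilon T\chi(T/2)\big)^{-a-\sigma}.$$

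Take logarithms along a sequence of values $T/2$ realizing $a$, and let $\sigma\to0$. This gives $\theta\le a(1-\theta-a)$, which is the first inequality. The maximum of $a(1-a)/(1+a)$ on $[0,1]$ is $3-2\sqrt2$, at $a=\sqrt2-1$. ∎

From here on we write $z=(x,u)$ and

$$y=(g,h)=Az+a_0,\qquad(\tilde g,\tilde h)=Ez-e,\qquad(\nabla_xf,-\nabla_uf)=Mz+m_0.$$

By (c₃), $A$ is injective. By (c₁), $M+M^T$ is positive semidefinite, and it vanishes if $f$ is bi-affine.

**THEOREM 2.** *Let $3-2\sqrt2<\theta\le1$. For the additive barriers with kernel $\varphi$, the following are equivalent.*

(i) *Every matrix game has order $\theta$.*

(ii) *$G_1$ and $G_2$ have order $\theta$.*

(iii) *$-t\varphi'(t)=c+O(t^\theta)$ as $t\to0$, for some $c>0$.*

PROOF. Clearly (i) implies (ii). Assume (ii), and apply Lemma 2 to $G_1$. Here $t=\gamma(S)$ means $S=\psi(t)-\psi(1-t)$. Case (b) would give $t\psi(t)\to\infty$, which Lemma 3 excludes. So $tS=c+O(S^{-\theta})$ with $c>0$. Since $S\asymp1/t$ and $\theta\le1$, this gives (iii).

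Assume (iii). We adapt the classical analytic-center argument (cf. [11]). With $\lambda_i=r\psi(y_i)$, the point $w(r)=(z,\lambda)$ satisfies $Mz+m_0=A^T\lambda$ and $y_i\lambda_i\asymp r$.

Let $W$ be the set of solutions of this linear equation with $y\ge0$, $\lambda\ge0$ and $y\cdot\lambda=0$. By strict complementarity for matrix games [12], some point of $W$ has $y_i>0$ on an index set $J$ and $\lambda_i>0$ on its complement $J'$.

Since $M$ is skew, any two solutions of the linear equation satisfy $(y-y^*)\cdot(\lambda-\lambda^*)=0$. So the condition $y\cdot\lambda=0$ in the definition of $W$ may be replaced by $y_{J'}=0$, $\lambda_J=0$. Moreover,

$$y^*\cdot\lambda(r)+\lambda^*\cdot y(r)=y(r)\cdot\lambda(r)\qquad(w^*\in W).\tag{5}$$

Taking one fixed $r$ in (5) shows that $W$ is bounded. Taking the strictly complementary point gives $y_{J'}(r)=O(r)$ and $\lambda_J(r)=O(r)$. Hence the components of $y_J(r)$ and $\lambda_{J'}(r)$ stay away from zero.

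By Hoffman's theorem [13], the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. So there is $\bar w(r)\in W$ with $|w(r)-\bar w(r)|=O(r)$.

Let $\hat w$ minimize on $W$ the function

$$\Phi=\sum_{i\in J}\varphi(y_i)-c\sum_{i\in J'}\log\lambda_i.$$

Subtract (5) for $\hat w$ from (5) for $\bar w$, and divide by $r$. For $i\in J$ we have $\lambda_i(r)/r=\psi(\bar y_i)+O(r)$. For $i\in J'$, condition (iii) gives $y_i(r)/r=c/\bar\lambda_i+O(r^\theta)$. Therefore

$$\nabla\Phi(\bar w)\cdot(\bar w-\hat w)=O(r^\theta|\bar w-\hat w|).$$

On the other hand, $\nabla\Phi(\hat w)\cdot(\bar w-\hat w)\ge0$. The coordinates $y_J,\lambda_{J'}$ determine a point of $W$, and $\Phi$ is strongly convex on the part of $W$ where they exceed a positive constant. Hence $|\bar w-\hat w|=O(r^\theta)$, which proves (i). ∎

We next show that the bounds are attained. Define

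$$B^\sharp(x)=\min\Big\{\frac1t-\sum_i\log(g_i(x)-t):\ 0<t<\min_ig_i(x)\Big\},$$

and define $C^\sharp$ in the same way from $h$. The Hessian of $B^\sharp$ is a Schur complement of a positive definite matrix. The bound $1/t>1/\min g_i$ and the choice $t=\frac12\min g_i$ show that $B^\sharp\asymp1/\min g_i$ near the boundary. So $B^\sharp$ is a non-logarithmic barrier with the same growth as $\sum1/g_i$.

**THEOREM 3.** *In each of the following cases, with equality constraints allowed, $z(r)$ converges to a solution of Prob.* (O) *with the stated order $\theta$.*

(a) *The barriers are $B^\sharp$ and $C^\sharp$. Then $\theta=1/4$.*

(b) *$f$ is bi-affine, and the barriers are $B^\sharp$ and $-\sum\log h_i$. Then $\theta=1/2$.*

(c) *$f$ is bi-affine, and the kernel is $-\log t$. Then $\theta=1$.*

(d) *The kernel is $t^{-p}/p$ with $p>0$. Then $\theta=p/((p+1)(p+2))$.*

Case (c) is the classical logarithmic rate (cf. [4]), and is included for completeness.

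PROOF. Treat the variable $t$ in each of $B^\sharp,C^\sharp$ as a further variable of its player. Enlarge $z$ accordingly, and let $y$ list the arguments of all the barrier terms. The stated properties of $A$ and $M$ persist, and some $z^\circ$ has $y^\circ>0$ and $Ez^\circ=e$. In every case the saddle point gives the unique solution $w(r)=(z,\lambda,\nu)$, with $y>0$, of

$$Mz+m_0=A^T\lambda-E^T\nu,\qquad\lambda_i=ry_i^{-q_i},\qquad Ez-e=\tfrac r2\nu.\tag{6}$$

Here $q_i=1$ for the logarithmic terms. The other terms share an exponent $q>1$. There are two of them in (a) and one in (b), with $q=2$. There are none in (c). In (d), all $q_i$ equal $q=p+1$.

*Step 1: the leading term.* From (6),

$$\lambda\cdot(y^\circ-y)+\tfrac r2|\nu|^2=(z^\circ-z)\cdot(Mz+m_0)=O(1).$$

If $y_i\ge y_i^\circ/2$, then $\lambda_i=O(r)$. Otherwise $y_i^\circ-y_i>y_i^\circ/2$. So $\lambda$ is bounded as $r\to0$. Then $E^T\nu$ is bounded, and so is $\nu$, because it lies in the range of $E$.

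We use a theorem of C. Miller [14], [15]: a function of $r>0$ definable in the real field with a real power function either vanishes for small $r$, or is asymptotic to $cr^\alpha$ with $c\ne0$ and $\alpha$ real. Definability was applied to central paths in [16].

By (6), $w(r)$ is definable and is not eventually constant. Hence

$$w(r)=\hat w+r^\eta(w'+o(1)),\qquad\eta>0,\quad w'=(z',\lambda',\nu')\ne0.$$

The limit satisfies the Kuhn–Tucker conditions. The enlarged feasible sets project onto the original ones, so the limit gives a solution of Prob. (O).

Put $y'=Az'$, and suppose that $\eta<\theta$. We shall reach a contradiction.

*Step 2: an exact identity.* In all cases $\eta<1/q_i\le1$. So (6) gives $Ez'=0$ and

$$\hat y_i>0\Rightarrow\lambda_i'=0,\qquad\hat\lambda_i>0\Rightarrow y_i'=0.\tag{7}$$

Also $Mz'=A^T\lambda'-E^T\nu'$, whence $z'\cdot Mz'=y'\cdot\lambda'$.

If $y_i'\lambda_i'\ne0$, then $\hat y_i=\hat\lambda_i=0$. So both factors are positive, and $\eta(1+q_i)=1$. In (a) and (d) this contradicts $\theta\le1/(1+q_i)$. In (b) and (c) it gives $y'\cdot\lambda'>0$, although $M$ is skew. Hence $y_i'\lambda_i'=0$ for every $i$, and semidefiniteness gives $(M+M^T)z'=0$.

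Expand $z'\cdot M(z-\hat z)+(z-\hat z)\cdot Mz'=0$ by means of (6). Since $y'\cdot\hat\lambda=\lambda'\cdot\hat y=0$ by (7), we obtain

$$y'\cdot\lambda(r)+\lambda'\cdot y(r)-\tfrac r2\,\nu'\cdot\nu(r)=0.$$

Put $N=\{i:\lambda_i'\ne0,\ q_i>1\}$. After division by $r$ the identity becomes

$$r^{1/q-1}F(r)+H(r)=0,\tag{8}$$

where the first term is absent in (c), and

$$F=\sum_{i\in N}\lambda_i'\lambda_i^{-1/q},\qquad H=\sum_{y_i'\ne0}y_i'y_i^{-q_i}+\sum_{\lambda_i'\ne0,\ q_i=1}\lambda_i'\lambda_i^{-1}-\tfrac12\nu'\cdot\nu.$$

The last summand is omitted if $\nu'=0$.

*Step 3: comparison of orders.* Apart from that summand, each one has the form $ds^{-\kappa}$, with $d\ne0$, $\kappa>0$ and $0<s=\hat s+r^\eta(d+o(1))$. There are two types.

- If $\hat s=0$, the summand is positive and $\asymp r^{-\kappa\eta}$.
- If $\hat s>0$, it equals a constant minus $(c+o(1))r^\eta$, with $c>0$.

The summand $-\frac12\nu'\cdot\nu$ also has an expansion of the second type.

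A nonempty sum of such terms has absolute value at least a positive multiple of $r^\eta$. Indeed, it either tends to $+\infty$ or is itself of the second type.

Since $w'\ne0$ and $A$ is injective, $F$ and $H$ are not both empty sums. By (8), neither is empty. This is already a contradiction in case (c).

In the other cases $|F|\ge cr^\eta$, and $|F|\ge c$ if $N$ has one element. Also $H=O(r^{-q\eta})$. If $N$ contains every index with $q_i>1$, these indices have $y_i'=0$, and then $H=O(r^{-\eta})$. We insert these estimates in (8).

- In (a) with $|N|=2$, we get $\eta-\frac12\ge-\eta$.
- In (a) with $|N|=1$, we get $-\frac12\ge-2\eta$.
- In (b), we get $-\frac12\ge-\eta$.
- In (d), we get $\frac1q-1+\eta\ge-q\eta$.

Each inequality says that $\eta\ge\theta$, a contradiction. Thus $w(r)=\hat w+O(r^\theta)$. ∎

**COROLLARY.** *The three bounds of Theorem 1 are attained on every pair of polytopes. Theorem 2 fails at $\theta=3-2\sqrt2$. The largest order which Sasai's function guarantees under* (c₁)–(c₃) *is $1/6$.*

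PROOF. Use (a)–(c) for the first statement, and (d) with $p=\sqrt2$ for the second. For the third, use (d) with $p=1$ and Lemma 3 with $a=1/2$. ∎

*Remark.* Linear programs show no such gap. Take $f=c\cdot x$ in (d), without equalities, so that $u(r)$ is constant. Suppose that $x(r)=\hat x+r^\eta(x'+o(1))$ with $x'\ne0$ and $\eta<1/q$. Then

$$c\cdot x'=r\sum_{y_i'\ne0}y_i'y_i^{-q}.$$

By the estimates of Step 3, the right side tends to zero and is nonzero for small $r$, whereas the left side is constant. So these problems have order $1/(p+1)$. As $p\to0$ this tends to $1$, while the order guaranteed for matrix games tends to $0$.

Finally we describe the whole expansion for the function of [1].

**THEOREM 4.** *For the kernel $1/t$, the trajectory $z(r)$ is a convergent power series in $r^{1/12}$ for small $r$. No smaller positive integer can replace $12$, even for $3\times3$ matrix games.*

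PROOF. The solution of (6) is bounded and semialgebraic. By Puiseux's theorem it is a convergent series $\sum w^{[\alpha]}r^\alpha$ in $s=r^{1/D}$, where we may take $D$ divisible by $12$. Write $y_i\asymp r^{\alpha_i}$ and $\lambda_i\asymp r^{1-2\alpha_i}$, so that $0\le\alpha_i\le1/2$. We claim that

$$\alpha_i\in\{0,\tfrac16,\tfrac14,\tfrac13,\tfrac12\}.\tag{9}$$

For $0<\alpha<1$ we have $Ez^{[\alpha]}=0$. For $0<\alpha<1/3$, no index satisfies both $\alpha_i\le\alpha$ and $1-2\alpha_i\le\alpha$. Hence $z^{[\alpha]}\cdot Mz^{[\alpha]}=y^{[\alpha]}\cdot\lambda^{[\alpha]}=0$, and so $(M+M^T)z^{[\alpha]}=0$.

Now let $\alpha=\alpha_i\notin\{0,\frac13,\frac12\}$ and $\beta=1-2\alpha$. Both lie in $(0,1)$, and one is below $1/3$. Therefore

$$y^{[\alpha]}\cdot\lambda^{[\beta]}+y^{[\beta]}\cdot\lambda^{[\alpha]}=0.$$

Only indices with $\alpha_j=\alpha$ contribute to the first product, and they contribute positively. So some $j$ has $y_j^{[\beta]}\lambda_j^{[\alpha]}\ne0$, which requires

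$$(1-\alpha)/2\le\alpha_j\le1-2\alpha.$$

It follows that $\alpha<1/3$. Thus no $\alpha_i$ lies in $(\frac13,\frac12)$, and the left inequality forces $\alpha_j=1/2$.

By the proof of Theorem 3, $\lambda_j=\hat\lambda_j+O(r^{1/6})$, so $\alpha\ge1/6$. Also $y_j=(r/\hat\lambda_j)^{1/2}+O(r^{2/3})$, so $\beta=1/2$ or $\beta\ge2/3$. Hence $\alpha$ is $1/4$ or $1/6$, which proves (9).

Let $\zeta$ be a primitive $(D/12)$-th root of unity. Replacing $s$ by $\zeta s$ gives a complex solution of (6) for the same $r$. By (9), the leading term of each $y_i$ is unchanged. For small $s>0$, the difference $\Delta w$ of the two solutions therefore satisfies

$$\Delta\lambda_i=-(2+o(1))\,ry_i^{-3}\Delta y_i,\qquad E\Delta z=\tfrac r2\Delta\nu.$$

Consequently

$$0\le\operatorname{Re}\big(\overline{\Delta z}\cdot M\Delta z\big)=-\sum_i(2+o(1))\,ry_i^{-3}|\Delta y_i|^2-\tfrac r2|\Delta\nu|^2.$$

So $\Delta y=0$ and $\Delta z=0$. Hence only powers of $s^{D/12}=r^{1/12}$ occur in $z$.

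For the last assertion, take the matrix game

$$f=x_1(2+u_1-u_2)+x_2(2-u_1-u_2).$$

Its stationarity conditions are

$$\frac r{x_1^2}=2+u_1-u_2+\frac r{x_0^2},\qquad\frac r{x_2^2}=2-u_1-u_2+\frac r{x_0^2},$$

$$\frac r{u_1^2}=x_2-x_1+\frac r{u_0^2},\qquad\frac r{u_2^2}=x_1+x_2+\frac r{u_0^2}.$$

They show that $x_0$ and $u_0$ are the largest probabilities of the two players, so both are at least $1/3$. The first pair then gives $x_1,x_2\asymp r^{1/2}$ and $x_2-x_1\asymp r^{1/2}u_1$. The second pair gives $u_1\asymp r^{1/6}$ and $u_2\asymp r^{1/4}$. Any admissible denominator is thus divisible by $12$. ∎

## CONCLUSION

For quadratic objectives and affine constraints satisfying (c₃), Sasai's trajectory converges without any uniqueness assumption, and its worst-case order is $1/6$.

A different kernel raises this to $3-2\sqrt2$, and only an asymptotically logarithmic kernel does better (Theorems 2 and 3). Non-additive barriers raise it to $1/4$, and any further gain requires a barrier of logarithmic growth (Theorems 1 and 3).

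These orders measure the distance to the limit point as a function of $r$. They do not measure the duality gap or the work needed to solve Prob. (A).
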